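# A Short Proof of the Cover Guarantee for CLIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace clustering algorithm CLIQUE describes the dense units of a $d$-dimensional grid by covering them with rectangles. Agrawal, Gehrke, Gunopulos and Raghavan gave the following guarantee: if units are dense independently, each with probability at most $1/(8d)-\epsilon$, then the expected size of the cover is within a constant factor of the optimum. Their argument enumerates trees to control the distribution of cluster sizes. We prove the theorem in a few lines by counting only the clusters that consist of one unit. For independent units with probabilities at most $1/(8d)$, the expected size of the cover is at most $4/3$ times the expected optimum, in every dimension. A second short argument shows that, under the same hypothesis, the expected approximation ratio is also at most $4/3$.

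**Keywords:** subspace clustering, rectangle cover, average-case analysis, site percolation

## 1. Introduction

Rectangle covering is the task of writing a set of grid cells as a union of few axis-parallel rectangles. It has been studied in combinatorics (Chaiken et al., 1981), computational geometry (Berman and DasGupta, 1997; Basu Roy, 2025) and optimization (Heinrich-Litan and Lübbecke, 2007), and it is NP-hard already in the plane (Masek, 1978). In data mining it arises as the last step of CLIQUE (Agrawal et al., 1998, 2005), where each rectangle becomes one term of a DNF description of a cluster.

CLIQUE finds its cover by a greedy heuristic. Theorem 1 of Agrawal et al. (2005) supports this choice with a constant-factor guarantee in expectation, assuming that the cells, called *units*, are dense independently with probability at most $1/(8d)-\epsilon$ for a fixed $\epsilon>0$.

### 1.1. *Desiderata for a simpler proof*

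We ask three things of a new proof of this theorem.

***Full generality.*** It should apply to every dimension and grid size, and should let the probability of being dense vary from unit to unit.

***A uniform constant.*** The factor should not grow with the dimension. As in the original argument, the bound should hold even when the optimum is replaced by the number of clusters.

***No imported machinery.*** It should not rest on a cited estimate for cluster sizes, since that is where the original argument does its work.

The original argument bounds the number of trees on $i$ vertices and then the number of ways to place each tree in the grid. This gives $O((8d)^i)$ connected sets of size $i$ through a unit. It infers that cluster sizes have an exponential tail (Lemma 3 of that paper) and sums a series to bound their mean. The inference divides by the expected number of clusters, so it needs a lower bound on that number, although only an upper bound is recorded there. We show that a lower bound is easy to obtain, and that it makes the enumeration unnecessary.

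### 1.2. *Contributions and layout of the paper*

We give a proof that uses only independence, linearity of expectation and Bernoulli's inequality. It needs no trees, tail estimate or series. It also removes the slack $\epsilon$ and replaces an unspecified constant depending on $\epsilon$ by $4/3$.

Section 2 fixes the model and discusses earlier work. Section 3.1 contains the entire proof. Section 3.2 and the Appendix treat two other ways of taking the expectation, and neither is needed for Section 3.1. Section 4 concludes.

## 2. Covering random clusters

The idea can be given before the definitions. CLIQUE spends at most one rectangle per dense unit. A dense unit with no dense neighbor costs every cover a rectangle of its own. When dense units are rare, most of them are of this kind, so no cover can save much.

### 2.1. *Problem statement*

The *units* are the elements of $\{1,\ldots,\xi\}^d$, where $d,\xi\ge1$. Two units are *neighbors* if they differ by 1 in one coordinate and agree in the others. Thus a unit has at most $2d$ neighbors.

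Let $D$ be the set of *dense* units. The *clusters* are the connected components of $D$ under the neighbor relation. A unit is *isolated* if it is dense and none of its neighbors is dense.

A *region* is a product of $d$ nonempty intervals of integers, and a *cover* is a set of regions whose union is $D$. Regions are connected, so each region of a cover lies in one cluster. Covering $D$ is therefore the same as covering each cluster separately.

CLIQUE builds a cover in two phases. While some dense unit is uncovered, *greedy growth* picks one and adds a maximal region of $D$ containing it. The *removal heuristic* then deletes redundant regions. Our bounds hold however the choices in these phases are made.

We write $N$ for the number of dense units, $I$ for the number of isolated units, and $K$ for the number of clusters. We write $\mathrm{ALG}$ for the size of CLIQUE's cover and $\mathrm{OPT}$ for the least size of a cover.

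***The independent model with bound $p$.*** Each unit $u$ is dense with some probability $p_u\le p$, and these events are mutually independent. The problem is to show that $\mathbb E[\mathrm{ALG}]\le C\,\mathbb E[\mathrm{OPT}]$ when $p=1/(8d)-\epsilon$, with $C$ depending at most on $\epsilon$.

***Example.*** Let $d=2$ and $D=\{(1,1),(2,1),(1,2),(4,1),(4,4)\}$. The first three units form an L-shaped cluster, which needs two regions, and the last two are isolated. Here $I=2$, $K=3$, $\mathrm{OPT}=\mathrm{ALG}=4$ and $N=5$.

***Remarks.*** The optimum is itself random, and the original statement does not spell out how it is to be averaged. The original proof obtains the distribution of cluster sizes as a quotient of expected counts. The mean of that distribution is $\mathbb E[N]/\mathbb E[K]$, so the proof compares expectations, as we do above.

One could instead ask for a bound on $\mathbb E[\mathrm{ALG}/\mathrm{OPT}]$ (see Scharbrodt et al. (2006) for this measure), or condition on the value of $K$ or $\mathrm{OPT}$. Theorems 2 and 3 establish these versions throughout the original range of $p$.

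***Related work.*** The closest work is that of Agrawal et al. (2005), and we know of no proof of their theorem by another route. We keep their comparisons $\mathrm{ALG}\le N$ and $K\le\mathrm{OPT}$, and prove both again below.

The independent model is site percolation, in which the number of clusters is a classical quantity (Sykes and Essam, 1964; Grimmett, 1976). The density $p(1-p)^{2d}$ of one-site clusters is a textbook formula (Stauffer and Aharony, 1994). Our contribution is the observation that this computation alone yields the guarantee.

Bounding a cover from below by cells no two of which share a rectangle is the antirectangle method (Chaiken et al., 1981). Isolated units are its simplest instance, and the corners in Section 3.1 are another. Path counting, used in Section 3.2, goes back to Broadbent and Hammersley (1957). The Appendix adapts the device of Kesten (1982) of counting connected sets through an auxiliary percolation.

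## 3. Stochastic analysis

### 3.1. *The expected size of the cover*

**Theorem 1.** *In the independent model with bound $p<1$,*

$$\mathbb E[\mathrm{ALG}]\;\le\;(1-p)^{-2d}\,\mathbb E[K]\;\le\;(1-p)^{-2d}\,\mathbb E[\mathrm{OPT}].$$

*If $p\le 1/(8d)$, the factor $(1-p)^{-2d}$ is at most $4/3$.*

**Proof:** Each isolated unit is a cluster, and each cluster needs a region of its own. Each region added by greedy growth covers a new dense unit, and the removal heuristic adds no regions. Hence

$$I\le K\le \mathrm{OPT}\le \mathrm{ALG}\le N. \tag{1}$$

A unit $u$ has at most $2d$ neighbors, so by independence it is isolated with probability at least $p_u(1-p)^{2d}$. Summing over $u$ gives

$$\mathbb E[I]\ge(1-p)^{2d}\,\mathbb E[N],$$

which together with (1) proves the bound. If $p\le1/(8d)$, then $(1-p)^{2d}\ge1-2dp\ge3/4$. □

Taking $p=1/(8d)-\epsilon$ gives the theorem of Agrawal et al.

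*A smaller constant.* Call a dense unit a *corner* if no unit obtained by lowering one of its coordinates by 1 is dense. If a region inside $D$ contains a corner, that corner is the region's least unit in every coordinate. A region therefore contains at most one corner, and $\mathrm{OPT}$ is at least the number of corners. A unit $u$ is a corner with probability at least $p_u(1-p)^d$, so the same summation gives $\mathbb E[\mathrm{ALG}]\le(1-p)^{-d}\,\mathbb E[\mathrm{OPT}]$. For $p\le1/(8d)$ this factor is at most $8/7$.

*Less independence.* Suppose that $p_u\le p\le1/(8d)$ for all $u$, but that the units are only pairwise independent. By the union bound, $u$ is dense and has a dense neighbor with probability at most $2dp\,p_u$. Thus $\mathbb E[I]\ge\frac34\mathbb E[N]$, and the factor $4/3$ still holds.

### 3.2. *The expected approximation ratio*

A bound on a ratio of expectations does not in general bound the expected ratio, so we give a separate argument. We set $\mathrm{ALG}/\mathrm{OPT}=1$ when $D$ is empty.

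**Theorem 2.** *In the independent model with bound $p<1/(2d)$,*

$$\mathbb E\left[\frac{\mathrm{ALG}}{\mathrm{OPT}}\right]\le\frac1{1-2dp}.$$

*If $p\le1/(8d)$, the right side is at most $4/3$.*

**Proof:** A *path of length $\ell$* is a sequence of $\ell+1$ distinct units in which consecutive units are neighbors. Let $X_\gamma$ be the indicator that all units of the path $\gamma$ are dense. Let $W_\ell$ be the sum of $X_\gamma$ over paths of length $\ell$, so that $W_0=N$. Quotients with denominator $N$ are read as 0 when $N=0$.

Suppose $N>0$, and let the clusters have sizes $n_1,\ldots,n_K$. By Cauchy–Schwarz, $N^2\le K\sum_i n_i^2$. The sum $\sum_i n_i^2$ counts ordered pairs of units in a common cluster, and each such pair is joined by a path of dense units. With (1), this gives

$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac NK\le\frac{\sum_i n_i^2}{N}\le\sum_{\ell\ge0}\frac{W_\ell}{N}.$$

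Now let the path $\gamma v$ extend $\gamma$ by a unit $v$, and put $N'=1+|D\setminus\{v\}|$. Then $N'\ge N$, with equality when $v$ is dense. The pair $(X_\gamma,N')$ is independent of the state of $v$. Therefore

$$\mathbb E[X_{\gamma v}/N]=p_v\,\mathbb E[X_\gamma/N']\le p\,\mathbb E[X_\gamma/N].$$

Each path has at most $2d$ extensions, so induction gives $\mathbb E[W_\ell/N]\le(2dp)^\ell\Pr(N>0)$. It follows that

$$\mathbb E\left[\frac{\mathrm{ALG}}{\mathrm{OPT}}\right]\le\Pr(N=0)+\frac{\Pr(N>0)}{1-2dp}\le\frac1{1-2dp}.\qquad\square$$

## 4. Conclusions

When units are dense independently with probability at most $1/(8d)$, a dense unit is isolated with probability at least $3/4$. This one fact proves the guarantee for CLIQUE with the constant $4/3$.

Like the original argument, the proof uses nothing about the heuristic beyond $\mathrm{ALG}\le N$. The guarantee therefore holds even for the cover that lists each dense unit separately. Measuring the benefit of greedy growth and removal calls for a model in which large regions are common, such as one with planted clusters.

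## Appendix: Conditioning on the optimum

Here we hold the optimum, or the number of clusters, at a fixed value, which may be a very unlikely one. Unlike the proof of Theorem 1, this argument does use a weighted count of connected sets.

**Theorem 3.** *In the independent model with bound $p\le1/(8d)$, let $Z$ be either $K$ or $\mathrm{OPT}$. Then $\mathbb E[\mathrm{ALG}\mid Z=k]\le8k$ whenever $\Pr(Z=k)>0$.*

**Proof:** If $k=0$ then $D$ is empty, so let $k\ge1$. We regard $Z$ as a function of the set of dense units. A *seed* is a set $R$ of $k$ units, no two of which are neighbors. Every seed has $Z(R)=k$. Let $\mathcal S(R)$ be the family of sets of units $S\supseteq R$ all of whose components meet $R$.

First, every set $S$ with $Z(S)=k$ and $|S|\ge2k$ lies in $\mathcal S(R)$ for some seed $R$. To see this, color the units by the parity of their coordinate sum, and keep a largest color class in each component of $S$. At least $k$ units are kept, and no two are neighbors. By (1), $S$ has at most $k$ components. So we can choose $k$ kept units that include one from each component.

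Next put $q=1/(2d)$ and $x=q(1-q)^{2d-2}$. We claim that every seed $R$ satisfies

$$\sum_{S\in\mathcal S(R)}x^{|S|-k}\le4^k. \tag{2}$$

Mark all of $R$, and mark each other unit independently with probability $q$. Let $T$ be the union of the marked components that meet $R$. For $S\in\mathcal S(R)$, we have $T=S$ exactly when all of $S\setminus R$ is marked and no outside neighbor of $S$ is marked.

Such an $S$ has at most $k$ components, and hence at least $|S|-k$ neighboring pairs. It therefore has at most $2d|S|-2(|S|-k)=2dk+(2d-2)(|S|-k)$ outside neighbors. Since $(1-q)^{2d}\ge1/4$, we get $\Pr(T=S)\ge4^{-k}x^{|S|-k}$. These probabilities sum to 1, which proves (2).

Finally put $r=e/4<1$. Since $(1-q)^{2d-1}\ge1/e$, every unit $u$ satisfies

$$rx=\frac e4\cdot\frac{(1-q)^{2d-1}}{2d-1}\ge\frac1{8d-4}\ge\frac{p_u}{1-p_u}.$$

Thus $\Pr(D=S)\le(rx)^{|S|-k}\Pr(D=R)$ for $S\in\mathcal S(R)$. For $n\ge2k$, the first step and (2) now give

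$$\Pr(Z=k,\ N\ge n)\le r^{n-k}4^k\sum_{R}\Pr(D=R)\le r^{n-k}4^k\Pr(Z=k),$$

where the sum runs over seeds. Because $4r^4=e^4/64<1$, we obtain $\Pr(N\ge5k+j\mid Z=k)\le r^j$ for all $j\ge1$. By (1),

$$\mathbb E[\mathrm{ALG}\mid Z=k]\le\mathbb E[N\mid Z=k]\le5k+\frac r{1-r}<5k+3\le8k.\qquad\square$$
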